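# How Many Handovers Does Online Task Offloading Need? A Sharp Threshold at ln Δ for Uniform Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**—An edge provider that accepts a long task may have to turn away many short ones. We determine how much of this loss is recovered by handing running tasks over to other nodes. Each task has an arbitrary time window, known on arrival, and at most $\Delta$ eligible nodes. The provider may drop a task, forfeiting its revenue, and may move each task at most $r$ times. The benchmark is the offline optimum without handovers. For tasks of equal demand and revenue, the optimal randomized competitive ratio over networks of all sizes lies between $1/p$ and $1+1/p$, where $p$ is the probability that a random permutation of $\Delta$ elements has at most $r+1$ cycles. For fixed $\varepsilon>0$ and large $\Delta$, the ratio equals $1/p$ and is polynomial in $\Delta$ when $r\le(1-\varepsilon)\ln\Delta$. It is at most $2+o(1)$ when $r\ge(1+\varepsilon)\ln\Delta$. The algorithm extends to unequal demands and prices, at a cost logarithmic in a known range of revenue densities, if a task pays similar prices on all its nodes. For equal tasks we also show that deterministic algorithms need exactly $\Delta-1$ handovers on single-slot nodes, and that the optimal ratio on $m$ equal nodes becomes $\Theta(\log m)$ if the benchmark may use handovers too.

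## 1 INTRODUCTION

An edge provider rents out the same processors many times. A task arrives, reserves part of a nearby node until its deadline, and leaves. The provider must decide on each task before seeing the next, and a long task on the wrong node can shut out many short tasks that have nowhere else to go.

Ma *et al.* [1] modelled this as the revenue-driven online task offloading (ROTO) problem. They sought a worst-case guarantee that needs no training or arrival statistics. They stated the ratio $2(1+\xi)\ln(d+1)$, where $d$ is the largest number of process slots of a node and $\xi$ measures how the price of a task varies across nodes. Such a bound is attractive because it is *local*: it involves neither the horizon, the durations, nor the size of the network.

Their integer program, however, has no time index. Once the optimum may reuse released capacity, no bound in $d$ and $\xi$ alone is possible, even if the provider may evict tasks (Theorem 1 with $r=0$). The best known guarantees for irrevocable assignment to reusable capacity grow with the logarithm of the range of durations, and this is unavoidable [2], [3].

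In this work we find the best local guarantee. Its parameters are the number $\Delta$ of nodes that a task can reach and the number $r$ of times that it may be handed over. For tasks of equal demand and revenue, measured against the optimum without handovers, the answer is as follows.

| Handovers per task | Optimal randomized ratio |
|---|---|
| $r=0$ | $\Delta$ |
| $r$ fixed, $\Delta\to\infty$ | $(1+o(1))\,r!\,\Delta/(\ln\Delta)^r$ |
| $r=\lfloor\gamma\ln\Delta\rfloor$, $0<\gamma<1$ | $\Delta^{1-\gamma+\gamma\ln\gamma+o(1)}$ |
| $r=\lfloor\gamma\ln\Delta\rfloor$, $\gamma>1$ | at most $2+o(1)$ |

For example, when $\Delta=20$ the optimal ratio is $20$ without handovers, about $4.40$ with one, and between $1.99$ and $2.04$ with two.

The paper makes four contributions.

- For equal tasks, we prove that no randomized algorithm has ratio below $1/p$ on all networks. This holds for every number of slots, and even if the algorithm receives any fixed multiple of the optimum's capacity (Theorem 1).
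- We design the Ranked Handover (RH) algorithm. For equal tasks it is within an additive $1$ of this bound for all $\Delta$ and $r$, and it meets the bound exactly when $r\le(1-\varepsilon)\ln\Delta$ and $\Delta$ is large (Theorems 2 and 3).
- We extend RH to general ROTO instances with a known range of revenue densities (Theorem 4). With equal node capacities, prices within a constant factor, the minimum-demand assumption of [1], and $r\ge2\ln\Delta$, its ratio is $O(\log(d+1))$ for arbitrary durations.
- For equal tasks, we show that both randomization (Theorem 5) and the choice of benchmark (Theorem 6) are essential.

Section 2 reviews earlier work. Section 3 gives the model and the lower bound, and Section 4 gives the algorithm. Section 5 treats deterministic algorithms and the stronger benchmark, and Section 6 concludes.

## 2 RELATED WORK

For irrevocable assignment, Lipton and Tomkins [4] studied online interval scheduling on one machine. Ekbatani *et al.* [2] allowed eligibility constraints and large capacities. They obtained the optimal leading term $\ln(RD)$, where $R$ and $D$ are the ranges of reward rates and durations. Chen *et al.* [3] replaced $R$ by a local range.

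When tasks may be dropped, unit-value intervals on identical machines can be scheduled optimally online [5], [6]. Arbitrary values rule out a constant ratio even on one machine [7], and unequal speeds force deterministic ratio $m$ [8]. For unit-value preemptive jobs on $m\ge2$ identical machines, Moseley *et al.* [9] gave a constant ratio against the migratory optimum. Eberle *et al.* [10] handled unrelated machines, but their jobs must have slack, and ours have none.

Migration under eligibility constraints was recently studied offline. Megow and Zondervan [11] constructed interval instances with two eligible machines per job on which it gains a logarithmic factor. Karakostas and Kolliopoulos [12] proved that it gains at most $2\log_2m+6$ for unit-value intervals. Theorem 6 is an online counterpart of these results. Its lower bound does not follow from them, because it applies to algorithms that migrate freely.

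Limited reassignment has also been studied for load balancing, where every task must be served [13], [14], and for matchings without departures [15], [16]. We know of no earlier trade-off between per-task migration and throughput for intervals with eligibility constraints.

Several of our tools are classical. RH is a form of deferred acceptance [17] that ranks tasks by deadline, as in [5], [6]. Moving to a random surviving option, at harmonic cost, is the idea behind the algorithm for uniform metrical task systems [18], and we count the moves as records of a permutation [19]. Hiding a coordinate of a product space is familiar from lower bounds for matching [20]. We also use Yao's principle [21] and random classification [22].

## 3 MODEL AND PROBLEM FORMULATION

### 3.1 Computation Task Model

Task $i$ has a window $[a_i,e_i)$, a demand $b_i$, and a set $C(i)$ of at most $\Delta$ eligible nodes, where $\Delta\ge2$. These sets are arbitrary. The task *completes* if it is held by some node of $C(i)$ at every moment of its window. It then pays $w_{ij}=\alpha_{ij}b_i$, where $j$ is the node on which it finishes. As in [1], the prices $\alpha_{ij}$ of one task differ by a factor of at most $1+\xi$. All data of a task are revealed when it arrives.

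### 3.2 Edge Node Execution Model

There are $m$ nodes. At any time, node $j$ holds at most $V_j$ tasks, of total demand at most $B_j$. We assume that $b_i\le B_j$ for $j\in C(i)$.

At any time the provider may *drop* a task, which then pays nothing and cannot return. It may also *hand over* a task to another eligible node. Handovers are instantaneous, and the first placement does not count as one.

An instance is *uniform* if all demands are equal and all payments are $1$. In that case we may assume that node $j$ is limited only by its $V_j$ slots.

### 3.3 Problem Formulation

**Problem 1.** *Maximize the revenue online, using at most $r$ handovers per task.*

Let OPT be the largest revenue of an offline schedule without handovers. An algorithm has ratio $\rho$ if $\mathrm{OPT}\le\rho\,\mathbb E[\mathrm{ALG}]$ on every input fixed in advance. Let $\rho(\Delta,r,d)$ be the infimum of the ratios achievable on uniform instances with $d$ slots per node and any number of nodes.

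Let $X_2,\dots,X_\Delta$ be independent indicators with $\Pr(X_t=1)=1/t$. For $1\le k\le\Delta$, put

$$S_k=\sum_{t=k+1}^{\Delta}X_t,\qquad p_k=\Pr(S_k\le r),\qquad p=p_1 .$$

Then $p_1\le p_2\le\dots\le p_\Delta=1$. The variable $1+S_1$ is distributed as the number of records, or of cycles, of a random permutation of $\Delta$ elements. We write $[n]=\{1,\dots,n\}$ and $H_n=1+\frac12+\dots+\frac1n$, with $H_0=0$.

**Theorem 1.** *For all $\Delta,r,d$ we have $\rho(\Delta,r,d)\ge1/p$. This remains true if the algorithm has any fixed number $c\ge d$ of slots per node while the optimum has $d$.*

### 3.4 Hardness of the Problem

We want to attack the nodes of a task in random order, so that the task must move whenever its own node is attacked. There are two obstacles. The algorithm could ignore the attacking tasks, so these must look as promising as the task they attack. It could also use handovers to complete other tasks instead. Section 3.4.1 removes the first obstacle and Section 3.4.2 the second.

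By Yao's principle, it suffices to fix a deterministic algorithm and give it a random input.

#### 3.4.1 A Single Trial

Take an ordered tree of height $L$ in which every internal vertex $v$ has the $2(\Delta-1)$ children

$$v_1,\dots,v_{\Delta-1},\ v'_1,\dots,v'_{\Delta-1},$$

in this order. All leaves have depth $L$. Let $h(v)$ be the depth of $v$, and let $N$ be the set of internal vertices.

The edge nodes form a set $U=[\Delta]^N\times Y$, where $Y$ is any finite nonempty set. A *$v$-line* is a set of $\Delta$ nodes that differ only in the coordinate $x_v$. Draw independent uniform permutations $\sigma_v$ of $[\Delta]$ for $v\in N$, and define

$$G_{\rm root}=U,\qquad G_{v_k}=\{x\in G_v:\ x_v\in\sigma_v([k])\},\qquad G_{v'_k}=G_v\setminus G_{v_k}.$$

Membership in $G_v$ depends only on the coordinates of proper ancestors of $v$. Hence, for $v\in N$, the set $G_v$ is a union of $v$-lines, and its size does not depend on the permutations. Each $x\in G_v$ lies in the sets of exactly $\Delta-1$ children of $v$. Therefore

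$$\sum_{v:\,h(v)=h}|G_v|=(\Delta-1)^h|U|,\tag{1}$$

and each $x\in G_v$ lies in the sets of exactly $(\Delta-1)^{L-h(v)}$ leaves at or below $v$.

A trial takes place in an open time interval $W$. Divide the first quarter of $W$ into consecutive periods, one for each vertex in preorder. At the midpoint of each period, do the following.

- For an internal vertex $v$, release *batch $v$*. For each $v$-line in $G_v$, the batch has $d$ tasks whose eligible set is that line. They all have deadline $e_v$.
- For a leaf $u$, release nothing, and *inspect* every node of $G_u$. Inspections serve only the analysis.

The deadlines $e_v$ are fixed points in the interior of the second half of $W$, and they strictly decrease in preorder. *Round $k$ of $v$* consists of the periods of the subtree rooted at $v_k$. The *stop time* of $v$ is the end of its round $\Delta-1$.

Finally, choose a *target* $v^*\in N$, independently of the permutations, with

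$$\Pr(v^*=v)=q(\Delta-1)^{-h(v)},$$

where $q$ is the normalizing constant. The trial releases nothing after the stop time of $v^*$. By (1), the expected size of the target batch is $\mu|U|$, where $\mu=qLd/\Delta$.

**Lemma 1.** *Whatever happened before $W$, the expected number of tasks of the target batch that are still held at its stop time is at most*

$$\Big(p+\frac{c\Delta^2}{dL}\Big)\mu|U| .$$

**Proof.** Run the algorithm on the trial without stopping. Up to the stop time of any $v$, this run agrees with the run in which $v^*=v$.

Call a task of batch $v$ a *squatter* if, for some $k$, it stays on a single node of $G_{v_k}$ throughout round $k$ of $v$. Let $Q_v$ be the number of squatters in the batch. Each of them is present at $(\Delta-1)^{L-h(v)-1}$ or more inspections. There are $(\Delta-1)^L|U|$ inspections, and each finds at most $c$ tasks. Thus

$$\sum_{v\in N}(\Delta-1)^{-h(v)}Q_v\le c(\Delta-1)|U| .$$

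Multiplying by $q$ shows that the expected number of squatters in the target batch is at most $\mu|U|\,c\Delta^2/(dL)$.

Now fix $v$. Condition on the permutations of the vertices preceding $v$, which determine its batch, and fix a task of the batch. Let $Z_k=1$ if, at the start of round $k$, this task is either not held or is on a node of $G_{v_k}$. Otherwise let $Z_k=0$.

The input before round $k$ is determined by $\sigma_v(1),\dots,\sigma_v(k-1)$ and the permutations of the other vertices preceding $v_k$. These data also determine $Z_1,\dots,Z_{k-1}$ and the position of the task. Given them, $\sigma_v(k)$ is uniform on $\Delta-k+1$ values. If the $v$-coordinate of the task's node is in $\sigma_v([k-1])$, then $Z_k=1$. If it is not, it equals $\sigma_v(k)$ with probability $1/(\Delta-k+1)$.

So $Z_k=1$ always has conditional probability at least $1/(\Delta-k+1)$. Consequently $Z_1+\dots+Z_{\Delta-1}$ stochastically dominates $S_1$.

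Suppose that the task is held at the stop time of $v$ and is not a squatter. Then it was handed over during every round $k$ with $Z_k=1$, so $\sum_kZ_k\le r$. This has probability at most $p$. Averaging over the target and adding the squatters proves the lemma. □

#### 3.4.2 Repeating the Trial

**Proof of Theorem 1.** We define a random input of order $K$ on a node set $U=([\Delta]^N)^K\times Y$ in an interval $W$. If $K=0$, release nothing, and call $U$ a *cell* with interval $W$. If $K\ge1$, run a trial on the first factor $[\Delta]^N$, with the other factors in the role of $Y$. Then split the nodes into

$$U^+=\{x:\ x_{v^*}=\sigma_{v^*}(\Delta)\},\qquad U^-=U\setminus U^+ .$$

Both sets have the form $([\Delta]^N)^{K-1}\times Y'$. Run independent inputs of order $K-1$ on them:

- on $U^-$, in the second quarter of $W$;
- on $U^+$, in a subinterval of $W$ that starts at $e_{v^*}$ and ends before every larger batch deadline.

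Start with $m=\Delta^{|N|K}$ nodes, and let $T$ be the total number of tasks in target batches. The node sets at each level of the recursion partition the $m$ nodes, so $\mathbb E[T]=K\mu m$.

*The optimum serves every target task.* Each line of a target batch has exactly one node in $U^+$. Put its $d$ tasks there. They finish at $e_{v^*}$, before any later trial on that node begins. Hence $\mathrm{OPT}\ge T$.

*The algorithm completes at most $cm$ other tasks.* Let task $i$ belong to a batch $u\ne v^*$ of some trial. The nodes of $C(i)$ differ only in coordinate $u$ of that trial's factor. Neither this split nor any later one uses that coordinate, so $C(i)$ lies within one cell.

We claim that the window of $i$ contains the interval of this cell. If $C(i)\subseteq U^-$, this holds because the window contains the second quarter of $W$. Suppose instead that $C(i)\subseteq U^+$. Every batch released after batch $v^*$ lies in some $G_{v^*_k}$, which is disjoint from $U^+$. So $u$ precedes $v^*$, and $e_u>e_{v^*}$. The window of $i$ therefore contains the interval given to $U^+$, which proves the claim.

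Thus all completed non-target tasks of a cell are held on that cell at a common time. There are at most $c$ of them per node.

Different trials release their tasks in disjoint periods and use fresh randomness, so Lemma 1 applies to each. We obtain

$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}]}\le p+\frac{c\Delta^2}{dL}+\frac{c}{K\mu}.$$

Choose $L$ large, and then $K$ large. □

## 4 ALGORITHMIC DESIGN

We present RH for uniform tasks (Section 4.1), show that it matches Theorem 1 (Section 4.2), and extend it to general tasks (Section 4.3).

### 4.1 The Online Algorithm for Uniform Tasks

#### 4.1.1 Preliminaries

Each pair with $j\in C(i)$ has a *size* $s_{ij}\in(0,1]$, and RH keeps the total size on every node at most $1$. For uniform tasks, $s_{ij}=1/V_j$, and the $V_j$ may differ. RH acts in *steps*, one per arrival. Tasks that finish at time $t$ leave before any step at time $t$.

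**Definition 1.** *(Priority) A task with an earlier deadline has higher priority. Ties are broken by order of arrival.*

**Definition 2.** *(Crowded Node) Consider a step during the window of task $i$. A node $j\in C(i)$ is crowded for $i$ if the tasks of higher priority that are on $j$ at the end of this step have total size greater than $1-s_{ij}$.*

#### 4.1.2 The Ranked Handover Algorithm

Each task ranks its nodes at random and uses the first one that has never been crowded for it.

**Algorithm 1.** One step of Ranked Handover (RH)

1. For the arriving task $i$, draw a uniformly random order $\pi_i$ of $C(i)$, and set $A_i\leftarrow C(i)$.
2. For each task $i$ whose window contains the current time, in decreasing priority:
   - (a) Remove from $A_i$ every node that is crowded for $i$.
   - (b) If $i$ has been dropped, go to the next task. If $A_i=\emptyset$, drop $i$ and go to the next task.
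   - (c) Let $j$ be the first node of $A_i$ in $\pi_i$. If $i$ is new, place it on $j$. If $i$ is on another node, hand it over to $j$, or drop it if it has already had $r$ handovers.

The moves of a step are carried out together. Each task fits alongside those of higher priority, so the result is feasible. A step takes $O(\Delta)$ operations per current task. Dropped tasks are updated only for the sake of the analysis.

Let $F_i$ be the final value of $A_i$. A task that completes does so on a node of $F_i$.

#### 4.1.3 Example

Take single-slot nodes $x,y,z$ and $r=1$. A task with window $[0,10)$ is eligible for all three. A task with window $[1,3)$ then asks for $y$ alone, and a task with window $[4,6)$ asks for $x$ alone.

If the long task has order $(x,y,z)$, it starts on $x$ and moves to $z$ at time $4$. It skips $y$, although $y$ is idle again. Only the order $(y,x,z)$ requires two handovers, so the long task completes with probability $5/6=p$.

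### 4.2 Competitive Analysis of RH

Lemmas 2 and 3 hold for arbitrary sizes.

#### 4.2.1 Survival

**Lemma 2.** *Condition on the orders of all tasks with higher priority than $i$. This determines $F_i$. If $|F_i|=k\ge1$, then $i$ completes with probability at least $p_k$. Given that it completes, its last node is uniform in $F_i$.*

**Proof.** By induction on priority, the positions of a task depend only on its own order and those of tasks with higher priority. The conditioning therefore fixes the whole decreasing sequence of sets $A_i$ and leaves $\pi_i$ uniform.

Number the $n\le\Delta$ nodes of $C(i)$ so that every value of $A_i$ is an initial segment. Then $F_i=[k]$. Let $X_t$ indicate that node $t$ precedes all of $1,\dots,t-1$ in $\pi_i$. These indicators are independent and have means $1/t$, since $\pi_i$ can be generated by inserting nodes $1,2,\dots$ at independent uniform positions.

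The task can be on node $t$ only if $X_t=1$. Each handover leaves a different node $t>k$. So at most $X_{k+1}+\dots+X_n$ handovers are needed, and this is at most $r$ with probability at least $p_k$.

Permuting the nodes of $F_i$ among their positions in $\pi_i$ does not change the number of handovers needed. This gives the last claim. □

#### 4.2.2 Witnesses

The tasks that crowd a node may themselves be displaced later. The next lemma finds some that stay.

**Lemma 3.** *Suppose that $j\in C(i)\setminus F_i$. There are a time $t\in[a_i,e_i)$, a task $i'$ with $j\in C(i')$, and a set of tasks of total size greater than $1-s_{i'j}$, such that every task in the set has higher priority than $i$ and remains on $j$ from time $t$ until it completes.*

**Proof.** Take a step in which $j$ is crowded for $i$. Among all tasks for which $j$ is crowded in this step or a later one, let $i'$ have the highest priority. Let $t$ be the time of such a step for $i'$. The priority of $i'$ is at least that of $i$, so $a_i\le t<e_{i'}\le e_i$.

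Take the tasks that make $j$ crowded for $i'$ in that step. A task leaves $j$ before its deadline only when $j$ becomes crowded for it. By the choice of $i'$, this happens to none of them. □

#### 4.2.3 Counting Completions

Fix an optimal schedule for a uniform instance. Let $O$ be its set of tasks, and let $j(i)$ be the node of $i\in O$. Define

$$O_{\rm out}=\{i\in O:\ j(i)\notin F_i\},\qquad O_{\rm home}=\{i\in O:\ \text{RH completes }i\text{ on }j(i)\}.$$

These sets are disjoint. Counting $O_{\rm home}$ in the next lemma is what makes the final ratio exact.

**Lemma 4.** *In every run on a uniform instance, $|O_{\rm out}|+|O_{\rm home}|\le\mathrm{ALG}$.*

**Proof.** Fix a node $j$. For each task that RH completes on $j$, put into $\mathcal A$ the half-open interval from its placement on $j$ to its deadline. Let $\mathcal B$ contain the windows of the tasks $i\in O_{\rm out}$ with $j(i)=j$. The two families come from different tasks. Intervals inherit the priorities of their tasks.

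Call a subfamily of $\mathcal A\cup\mathcal B$ *feasible* if it covers no time more than $V_j$ times. The family $\mathcal A$ is feasible. So is the union of $\mathcal B$ with the members of $\mathcal A$ that come from $O_{\rm home}$, because the optimum serves all these tasks on $j$. It therefore suffices to prove that $\mathcal A$ is a largest feasible subfamily, and then to sum over $j$.

We use the standard exchange argument for intervals. Choose a largest feasible $\mathcal Q$ that agrees with $\mathcal A$ for as long as possible in priority order. Suppose that they first disagree on $I$.

By Lemma 3, each member of $\mathcal B$ contains a time covered by $V_j$ members of $\mathcal A$ with higher priority. So $I\in\mathcal B$ would make $\mathcal Q$ infeasible, and hence $I\in\mathcal A\setminus\mathcal Q$.

Adding $I$ to $\mathcal Q$ overloads some times. Let $t$ be the first. The members of $\mathcal Q\cup\{I\}$ with priority at least that of $I$ all lie in $\mathcal A$. So some $I'\in\mathcal Q$ of lower priority covers $t$. Since $I'$ ends no earlier than $I$, it covers every overloaded time. Replacing $I'$ by $I$ gives a largest feasible family that agrees with $\mathcal A$ for longer, a contradiction. □

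**Theorem 2.** *On uniform instances with arbitrary $V_j$, RH has ratio at most*

$$\max_{1\le k\le\Delta}\Big(1-\frac1k+\frac1{p_k}\Big)\le1+\frac1p .$$

**Proof.** Put $\lambda=\max_k(1/p_k-1/k)\ge0$. By Lemma 4,

$$\mathrm{OPT}\le\mathrm{ALG}+\sum_{i\in O}\big(\mathbf 1[j(i)\in F_i]-\mathbf 1[i\in O_{\rm home}]\big).$$

Fix $i\in O$ and condition as in Lemma 2. Let $z$ be the conditional probability that $i$ completes. If $j(i)\notin F_i$, the summand is zero. Otherwise, with $k=|F_i|$, we have $z\ge p_k$, and the summand has conditional expectation

$$1-\frac zk\le z\Big(\frac1{p_k}-\frac1k\Big)\le\lambda z .$$

So the sum has expectation at most $\lambda\,\mathbb E[\mathrm{ALG}]$. □

#### 4.2.4 The Optimal Ratio

**Theorem 3.** *For all $\Delta\ge2$, $r\ge0$ and $d\ge1$,*

$$\frac1p\le\rho(\Delta,r,d)\le1+\frac1p .$$

*Moreover, $\rho(\Delta,r,d)=1/p$ whenever*

$$r+H_r\le H_{\Delta-1}\quad\text{and}\quad p\le\frac1{2r+2}.\tag{2}$$

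*For each fixed $\gamma<1$ and all large $\Delta$, condition (2) holds for every $r\le\gamma\ln\Delta$. The optimal ratio takes the values listed in Section 1.*

**Proof.** The two bounds are Theorems 1 and 2. In the maximum of Theorem 2, the term $k=1$ equals $1/p$, and every other term is at most $1+1/p_2$. The ratio is therefore exactly $1/p$ if

$$1/p_1-1/p_2\ge1.\tag{3}$$

The probability $\Pr(S_2=s)$ is proportional to the elementary symmetric polynomial $E_s$ in $\frac12,\dots,\frac1{\Delta-1}$. Extending each monomial by one more variable gives

$$(s+1)E_{s+1}\ge(H_{\Delta-1}-H_{s+1})E_s .$$

The first condition in (2) thus gives $E_0\le\dots\le E_r$, and so $\Pr(S_2=r)\ge p_2/(r+1)$. Since $p_2-p_1=\frac12\Pr(S_2=r)$, the second condition gives

$$\frac1{p_1}-\frac1{p_2}\ge\frac1{(2r+2)p_1}\ge1 .$$

For the asymptotics, note that $\Delta\Pr(S_1=s)$ is the $s$-th elementary symmetric polynomial in $1,\frac12,\dots,\frac1{\Delta-1}$. The same extension argument gives, for $s\le\Delta-1$,

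$$\frac{(H_{\Delta-1}-H_s)^s}{s!}\le\Delta\Pr(S_1=s)\le\frac{H_{\Delta-1}^s}{s!}.$$

Hence $p=1/\Delta$ for $r=0$, and $p\sim(\ln\Delta)^r/(r!\,\Delta)$ for fixed $r$. For $r=\lfloor\gamma\ln\Delta\rfloor$ with $0<\gamma<1$, Stirling's formula gives

$$p=\Delta^{-(1-\gamma+\gamma\ln\gamma)+o(1)}.$$

Here $1-\gamma+\gamma\ln\gamma>0$, and $p$ increases with $r$. So (2) holds for all $r\le\gamma\ln\Delta$ once $\Delta$ is large.

Finally, the mean and variance of $S_1$ are at most $\ln\Delta$. For $\gamma>1$, Chebyshev's inequality gives $p\to1$. □

### 4.3 The Online Algorithm for General Tasks

For a general instance, put $s_{ij}=\max\{b_i/B_j,\,1/V_j\}$. Any set of total size at most $1$ is feasible on node $j$, and every feasible set has total size at most $2$. Call $w_{ij}/s_{ij}$ the *revenue density* of the pair.

**Theorem 4.** *Suppose that the densities at each node $j$ lie in a range $[\delta_j,\theta\delta_j]$ known in advance. Let $\ell=\lfloor\log_2\theta\rfloor+1$. There is a randomized algorithm with at most $r$ handovers per task and ratio at most*

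$$2\ell\,\Big(8+\frac{1+\xi}{p}\Big).$$

**Proof.** Divide the density range of each node into $\ell$ classes, each spanning a factor of at most $2$. Call a pair *small* if $s_{ij}\le1/2$, and *large* otherwise. This gives $2\ell$ types of pairs at each node.

Each node picks one type uniformly at random and is removed from $C(i)$ for all tasks of other types. Round the sizes of large pairs up to $1$, and run RH.

Fix these choices. Let $O'$ contain the tasks $i$ of the optimum for which $j(i)$ remains in $C(i)$. The expected optimal revenue of $O'$ is $\mathrm{OPT}/(2\ell)$.

First consider the tasks of $O'$ with $j(i)=j\notin F_i$, for a fixed node $j$.

- Suppose that $j$ picked a small type. By Lemma 3, for each such $i$, tasks of total size greater than $1/2$ complete on $j$ during $(a_i,e_i]$. Just before any one completion, the optimum's tasks on $j$ have total size at most $2$. By double counting, the tasks under consideration have total size at most $4$ times the size that RH completes on $j$. Their revenue is therefore at most $8$ times RH's revenue on $j$.
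- Suppose that $j$ picked a large type. By Lemma 3, each $(a_i,e_i]$ contains a completion on $j$. These intervals are disjoint, because two large tasks cannot share a node. Payments within the type differ by a factor of at most $4$, so the same bound holds.

Together, these tasks have optimal revenue at most $8\,\mathrm{ALG}$.

Every other task of $O'$ has $F_i\ne\emptyset$. By Lemma 2, it completes with conditional probability at least $p$, and then pays at least $w_{i,j(i)}/(1+\xi)$. These tasks have expected optimal revenue at most $(1+\xi)\mathbb E[\mathrm{ALG}]/p$. Adding the two bounds proves the theorem. □

Suppose, for instance, that all capacities equal $B$, that all prices lie in a known range of ratio $R$, and that $b_i\ge\min_{j\in C(i)}B_j/V_j$ as in [1]. The density is $\alpha_{ij}\min\{B,b_iV_j\}$, so we may take $\theta=Rd$. If $r\ge2\ln\Delta$, then $p\ge1/2$ by Markov's inequality. The ratio is then $O((1+\xi)\log(2Rd))$. This is the form of guarantee sought in [1], now valid with departures.

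### 4.4 Discussions

- *Unreliable Handovers.* Suppose that there is no budget, but each handover independently fails with probability $\varphi\in(0,1]$. A failure ends the task and is seen at once. This amounts to giving each task an independent geometric budget, so $p_k$ becomes $\mathbb E[(1-\varphi)^{S_k}]=\prod_{t=k+1}^{\Delta}(1-\varphi/t)$. Lemma 1 follows by conditioning on all budgets and averaging. Lemma 2 follows by also conditioning on the budgets of higher-priority tasks. Lemmas 3 and 4 do not use the budget. By (3), the optimal ratio for uniform tasks is exactly
  $$\prod_{t=2}^{\Delta}\frac{t}{t-\varphi}\sim\Gamma(2-\varphi)\,\Delta^{\varphi}$$
  whenever this product is at least $2/\varphi$.
- *Network Size.* The number of nodes used in Theorem 1 is doubly exponential in $L$. The theorem identifies the best guarantee that is independent of $m$. Small or geometrically restricted networks may admit better ones.
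- *Unequal Revenues.* Some dependence on the range of revenues is necessary even on one node [7]. We do not claim that the product in Theorem 4 is optimal.

## 5 TWO FURTHER LIMITS

### 5.1 Deterministic Algorithms

Without randomization, the threshold rises from about $\ln\Delta$ to $\Delta-1$.

**Theorem 5.** *On uniform instances, a deterministic algorithm achieves ratio $2$ if $r\ge\Delta-1$. If $r\le\Delta-2$, no deterministic algorithm has a ratio bounded independently of $m$ on single-slot nodes.*

**Proof.** For the upper bound, run RH with fixed orders. Every task with $F_i\ne\emptyset$ completes, since it needs at most $\Delta-1$ handovers. Lemma 4 then gives $\mathrm{OPT}\le2\,\mathrm{ALG}$.

For the lower bound, fix a deterministic algorithm with finite ratio. To *seize* a node within a time interval, offer tasks eligible only for that node, with successive disjoint windows inside the interval, until one is accepted. This must happen eventually. Otherwise the optimum grows without bound, while the algorithm can earn only from earlier tasks.

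We define a procedure of order $K$ on an interval $W$ and a node set whose size is a multiple of $\Delta^K$. For $K=0$ it does nothing. Otherwise it has three stages.

1. Split the nodes into groups of size $\Delta$. For each group, release a task eligible for that group, whose window is the first half of $W$.
2. While some group task is held, seize the node holding it. Use an interval that ends before the deadlines of the group tasks and of all single-node tasks accepted in this call. Each seizure forces that group task to move or be dropped, so a group suffers at most $r+1\le\Delta-1$ seizures.
3. Mark one unseized node in each group. Recurse with order $K-1$ on the unmarked nodes, in an interval after the last seizure and before all those deadlines. Then recurse with order $K-1$ on the marked nodes, in the second half of $W$.

Take $m=\Delta^K$. The optimum serves every group task on its marked node and earns at least $Km/\Delta$. The algorithm completes no group task. All single-node tasks that it accepts on a node have windows containing that node's interval at order $0$, so at most one of them completes. The ratio is therefore at least $K/\Delta$. □

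### 5.2 A Benchmark With Handovers

If the optimum may move tasks as well, no local guarantee is possible.

**Theorem 6.** *Consider uniform instances on $m\ge4$ nodes with $d$ slots each, and let the benchmark use handovers.*

*(a) A deterministic algorithm without handovers has ratio at most $8\lceil\log_2m\rceil+2$, even if the benchmark has unlimited handovers.*

*(b) Every randomized algorithm, even with unlimited handovers, has ratio at least $\lfloor\log_4m\rfloor/4$. This holds already for $\Delta=2$ and a benchmark with one handover per task.*

**Proof of (a).** Give an arriving task an empty eligible slot if there is one. Otherwise find the eligible slot whose task has the latest deadline. Replace that task if its deadline is strictly later than the new one, and reject the new task if not. Once a slot holds a task with deadline at most $e$, it holds such tasks until it completes one.

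We first prove a claim. Let $S$ be a set of tasks with windows inside $[a,e]$ that can be matched to distinct eligible slots. Then $|S|$ is at most twice the number of the algorithm's completions in $(a,e]$.

Consider the arrival of $i\in S$. If its matched slot holds a task with deadline at most $e$, charge $i$ to the next completion in that slot. Otherwise the algorithm puts $i$ in a slot that was empty or had deadline greater than $e$, and we charge $i$ to the next completion there. All charged completions lie in $(a,e]$, and each receives at most one charge of each kind. This proves the claim.

Number the algorithm's completions $1,\dots,\mathrm{ALG}$ in time order. Let $J_i$ be the interval of indices of the completions in $(a_i,e_i]$. When the algorithm rejects or drops $i$, some node is left with $d$ tasks of deadline at most $e_i$. So at most ALG tasks have $|J_i|<d$.

Fix a scale $g=2^kd$ with $0\le k<\lceil\log_2m\rceil$, and consider the benchmark's tasks with $g\le|J_i|<2g$. Each such $J_i$ contains one of the at most $\mathrm{ALG}/g$ multiples of $g$. The tasks containing a given multiple run simultaneously in the benchmark, and their windows together span fewer than $4g$ completions. By the claim, there are at most $8g$ of them. Each scale therefore contributes at most $8\,\mathrm{ALG}$.

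Finally, if $|J_i|\ge md$, then $J_i$ contains a multiple of $md$, and at most $md$ of the benchmark's tasks contain each multiple. These tasks contribute at most ALG. □

**Proof of (b).** Let $h=\lfloor\log_4m\rfloor$, and use the $n=4^h$ nodes of the cube $\{0,1\}^{2h}$. We define a random input on a subcube $Q$ of dimension $k$ and an interval $W$, starting from the whole cube.

If $k=h$, release nothing. Otherwise, for every edge of $Q$, release $d$ tasks with window $W$ that are eligible for its two endpoints. Choose one of the $k$ directions of $Q$ uniformly at random, and split $Q$ along it into $Q_0$ and $Q_1$. Recurse on $Q_0$ in the middle third of $W$, and on $Q_1$ in the last third.

The benchmark serves the tasks of this call that have the chosen direction. It holds them on $Q_1$ for the first two thirds of $W$, and on $Q_0$ for the last third. They never conflict with the recursive calls. Each of the $h$ levels yields $dn/2$ tasks, for a total of $hdn/2$.

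Fix a deterministic algorithm. Say that a call *cuts* a task, released in that call or in an ancestor call, if the task's edge lies in $Q$ and has the chosen direction. Just after the call's releases, the algorithm holds at most $d|Q|$ tasks with edges in $Q$. Each is cut with probability $1/k$, and a cut task that is not held at that moment cannot complete. The expected number of completed cut tasks is thus at most

$$dn\sum_{k=h+1}^{2h}\frac1k\le dn .$$

A task that is never cut has its edge inside a final subcube, and its window contains that subcube's interval. At most $dn$ such tasks complete. Hence $\mathbb E[\mathrm{ALG}]\le2dn$, and Yao's principle gives ratio at least $h/4$. □

In particular, the constant ratio of [9] for identical machines does not extend to machines with eligibility constraints, even with randomization.

## 6 CONCLUSION

For uniform tasks and an optimum without handovers, we determined the best randomized ratio of online offloading with eviction and $r$ handovers per task. The answer is exact for $r\le(1-\varepsilon)\ln\Delta$ with $\Delta$ large, and within an additive $1$ everywhere. It does not depend on durations, and the bounds are the same for every number of slots. The exact constant above the threshold, and the best dependence on $m$ for fixed $r\ge1$, remain open.
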